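# Worst-case limits of inequalities with $k$ branch variables for the minimum branch vertices spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Branch Vertices Problem (MBVP) is to span a connected $n$-vertex graph by a tree with as few vertices of degree at least three as possible. Silvestri, Laporte and Cerulli solve it by branch-and-cut, with inequalities containing at most three of the $n$ branch variables. We determine what is gained, in the worst case, by allowing *every* globally valid inequality with at most $k$ branch variables and arbitrary edge coefficients, where $k\ge1$ and $n-k$ is large. The worst-case additive gap at the root node is $\Theta(n-k)$, even if the inequalities also contain arc variables. On graphs of maximum degree three with $n\equiv6\pmod 8$, the smallest search tree has worst-case size $2^{\Theta(n-k)}$. The latter lower bound holds on explicit graphs and allows branching on arbitrary split disjunctions. For a specified root vertex, it also allows inequalities with arc variables and at most $k/4$ branch variables.

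*Keywords:* Spanning tree; Branch vertices; Branch-and-cut; Lower bounds

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices. A *branch vertex* of a spanning tree is a vertex of degree at least three in that tree. The Minimum Branch Vertices Problem (MBVP) asks for the least possible number $\mathrm{opt}(G)$ of such vertices. In an optical network, this is the number of nodes that need equipment for splitting a signal.

Gargano et al. [12] defined the problem and established its NP-hardness. Integer programming models were studied by Cerulli et al. [5], Carrabs et al. [4] and Marín [17], and decomposition methods by Melo et al. [18] and Landete et al. [15]. Silvestri et al. [19] analyzed the associated polytope and developed a branch-and-cut algorithm that solves benchmark instances with 1000 vertices in about a minute. Their undirected formulation has edge variables and one branch variable per vertex, and their hybrid formulation adds arc variables. None of their inequalities contains more than three branch variables, and those found useful contain at most one. It is natural to ask whether inequalities linking more vertices would remove the need for enumeration.

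The closest lower bounds concern other problems. Chvátal et al. [6] proved an exponential bound on cutting-plane proofs from the subtour relaxation of the traveling salesman problem. Dey et al. [9], following Dadush and Tiwari [8], obtained such a bound for branching on general disjunctions. Kaibel and Weltge [14] used a two-strand parity construction to show that spanning tree formulations without auxiliary variables need exponentially many constraints. Basu et al. [2] related the sparsity of disjunctions to the size of the search tree. Dey et al. [10] studied the closure of all sparse valid inequalities, and gave polytopes for which it stays weak until the inequalities are almost dense. Their notion of sparsity counts all variables. We count only branch variables, so the whole spanning tree polytope is available already for $k=0$.

Our aim is to analyze all inequalities with at most $k$ branch variables at once, whatever the cost of finding them. For $k\ge1$ and large $n-k$, we prove that they leave a worst-case gap of $\Theta(n-k)$. On graphs of maximum degree three with $n\equiv 6\pmod 8$, they leave a worst-case search tree of size $2^{\Theta(n-k)}$. The second result assumes globally valid inequalities. If arc variables are used, it also assumes a specified root and at most $k/4$ branch variables in each inequality containing them. Thus undirected inequalities involving 99% of the vertices still leave a linear gap and an exponential search. To our knowledge, no such bounds were known for the MBVP.

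Section 2 defines the relaxations and proves the upper bounds. Section 3 analyzes a family of graphs of maximum degree three, and Section 4 derives the bounds on the search tree. Section 5 treats the gap at the root node. Conclusions follow in Section 6.

## 2. Formulations and properties

Fix a root $r\in V$ and orient every spanning tree away from $r$. A tree is represented by a binary vector $\xi=(x,y,z)$, where $x$ indicates its edges, $y$ its branch vertices and $z$ its arcs. We write $x(S)=\sum_{e\in S}x_e$, and similarly for $y$ and $z$. As usual, $E(S)$ is the set of edges inside $S$, $\delta(v)$ is the set of edges at $v$, and $\delta^+(v)$ is the set of arcs leaving $v$. The main inequalities of [19] are

$$x(E(S))\le |S|-1\qquad S\subset V,\ |S|\ge3, \tag{1}$$

$$x(S)-2\le(|S|-2)y_v\qquad v\in V,\ S\subseteq\delta(v),\ |S|\ge3, \tag{2}$$

$$z(S)-1\le(|S|-1)y_v\qquad v\ne r,\ S\subset\delta^+(v),\ |S|\ge2, \tag{3}$$

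$$2y_v\le x(\delta(v))-1\qquad v\in V. \tag{4}$$

The objective is to minimize $y(V)$.

### 2.1. Relaxations of order $k$

**Definition 1.** A *directed cut* is a linear inequality in $(x,y,z)$ satisfied by all spanning trees. An *undirected cut* is such an inequality in $(x,y)$ only. The *order* of a cut is its number of nonzero $y$-coefficients. We denote by $R(k,k')$ the set of points satisfying all undirected cuts of order at most $k$ and all directed cuts of order at most $k'$.

All constraints and valid inequalities of [19] hold on $R(3,1)$. The following observation adapts the description of sparse closures in [10].

**Lemma 1.** *Let $W\subseteq V$. A point $(\bar x,\bar y,\bar z)$ satisfies all directed cuts that contain no $y_v$ with $v\in W$ if and only if some random spanning tree has $\mathbb E x=\bar x$, $\mathbb E z=\bar z$, and $\mathbb E y_v=\bar y_v$ for all $v\notin W$. The same holds for undirected cuts, without the condition on $z$.*

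**Proof.** These cuts describe the convex hull of the tree vectors after the unused coordinates are deleted. □

### 2.2. Branch-and-cut certificates

**Definition 2.** A *certificate* for a relaxation $R$ is a finite family of convex sets that covers all integer points of the $(x,y,z)$-space, and no member of which contains a point of $R$ with $y(V)\le\mathrm{opt}(G)-1$. Its *size* is its number of members.

Consider a branch-and-cut run whose constraints and cuts are valid for $R$. It may branch on any split disjunction, that is, on $\pi\xi\le\pi_0$ or $\pi\xi\ge\pi_0+1$ with $(\pi,\pi_0)$ integer. At termination, the regions defined by the branching constraints of its leaves form a certificate. This is true even if the optimum is known in advance and LP bounds are rounded up. A run on the undirected formulation is the special case in which $z$ is never used.

Split cuts, such as Gomory cuts, are covered by the usual simulation of cutting by branching (compare [3]). Suppose that $\alpha\xi\le\alpha_0$ is derived from a split disjunction at a node with region $K$. Continue with $K\cap\{\alpha\xi\le\alpha_0\}$, and add to the certificate the intersections of $K\cap\{\alpha\xi>\alpha_0\}$ with the two sides of the disjunction. Neither intersection meets $R$. Hence a run with $L$ leaves and $S$ split cuts, of any order, gives a certificate of size $L+2S$.

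**Proposition 1.** *Let $1\le k\le n$.*

*(i) Every point of $R(k,0)$ has $y(V)\ge\mathrm{opt}(G)-(n-k)/2$.*

*(ii) If $G$ has maximum degree $\Delta$, branching on edge variables gives a certificate for $R(k,0)$ of size at most $2^{\Delta(n-k)}$.*

**Proof.** (i) Let $(\bar x,\bar y,\bar z)\in R(k,0)$. Let $W$ consist of $n-k$ vertices with the smallest values of $\bar x(\delta(v))$. Since $\bar x(E)=n-1$, these values sum to at most $2(n-k)$. For the random tree of Lemma 1, inequality (4) gives $\mathbb E y(W)\le(n-k)/2$. As $\bar y\ge0$, we obtain $\mathrm{opt}(G)\le\mathbb E y(V)\le\bar y(V)+(n-k)/2$.

(ii) Choose any set $W$ of $n-k$ vertices and branch on all edges meeting $W$. A point of $R(k,0)$ in a leaf is binary on these edges, so it fixes the degree of each $v\in W$ in any random tree with mean $\bar x$. By Lemma 1 applied to $V\setminus\{v\}$, the value $\bar y_v$ is the indicator that this degree is at least three. Lemma 1 applied to $W$ therefore gives $\bar y(V)=\mathbb E y(V)\ge\mathrm{opt}(G)$. □

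## 3. Polyhedral analysis of a family of subcubic graphs

Our graphs are obtained by cutting open the flower snarks of Isaacs [13]. Lemma 2 adapts the known structure of their 2-factors [1,11], and the zigzag used in Lemma 4 appears in [11].

### 3.1. The graphs

Let $m\ge3$ be odd. The graph $G_m$ has two vertices $s,t$ and $m$ *layers*. Layer $i$ consists of a *center* $c_i$ and three *outer vertices* $v_{i,a}$, $a\in\mathbb Z_3$, each joined to $c_i$ by a *spoke*. For $1\le i<m$, *slice* $i$ consists of the three edges $e_{i,a}=v_{i,a}v_{i+1,a}$. We call $a$ the *position*. Slices $0$ and $m$ are formed by three further edges,

$$e_{0,1}=sv_{1,1},\qquad e_{m,2}=v_{m,2}t,\qquad e_{0,2}=e_{m,1}=v_{1,2}v_{m,1}.$$

The last of these is the *return edge*. The graph has $n=4m+2$ vertices and maximum degree three. Its root is $s$.

A *word* is a sequence $g=(g_0,\dots,g_m)$ over $\mathbb Z_3$ with $g_0=g_m=0$ and distinct consecutive letters. Words are closed walks in a triangle, so there are $(2^m-2)/3\ge2^{m-2}$ of them. Let $F(g)$ contain the two edges of each slice $i$ at positions other than $g_i$, and the two spokes of each layer $i$ at positions $g_{i-1}$ and $g_i$.

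**Lemma 2.** *The spanning subgraph $F(g)$ is the disjoint union of an $s$–$t$ path and a cycle $C(g)$. They cross slice $i$ at positions $g_i+(-1)^i$ and $g_i-(-1)^i$, respectively. Moreover, $\mathrm{opt}(G_m)=1$.*

**Proof.** Two strands of $F(g)$ cover layer $i$. One enters at position $g_i$, visits $c_i$ and leaves at position $g_{i-1}$. The other stays at the third position. In both cases, a strand entering at $g_{i-1}+\varepsilon$, with $\varepsilon=\pm1$, leaves at $g_i-\varepsilon$. Since $m$ is odd, the strand starting at $s$ ends at $t$, and the return edge closes the other strand.

Suppose that $G_m$ has a Hamiltonian path. Its ends are $s$ and $t$. Let it use $n_i$ edges of slice $i$. Summing degrees over the outer vertices of layer $i$ gives $n_{i-1}+n_i+2=6$. Since $n_0=n_m$ and $m$ is odd, every $n_i$ equals two. Let $g_i$ be the unused position of slice $i$. The degree conditions force $g_{i-1}\ne g_i$ and determine the spokes. The path would thus equal $F(g)$, a contradiction.

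Finally, the unused spoke of any layer joins the path of $F(g)$ to $C(g)$. Adding it and deleting an adjacent edge of $C(g)$ gives a tree whose only branch vertex lies in that layer. □

Orient the path of $F(g)$ *forward*, toward higher layers, and the strand of $C(g)$ *backward*. Let $\xi(g)=(x,0,z)$ be the resulting integer point.

The *profile* of a random word is given by $p_i(a)=\Pr(g_i=a)$. The mean of $\xi(g)$ satisfies

$$x(e_{i,a})=1-p_i(a),\qquad z(e_{i,a}^{\rightarrow})=p_i(a-(-1)^i),\qquad z(e_{i,a}^{\leftarrow})=p_i(a+(-1)^i), \tag{5}$$

where the arrows denote the forward and backward arcs. The values on the spokes follow from (5), because each outer vertex has in-degree one and out-degree one. The mean therefore depends only on $p$, and we denote it by $\xi(p)$.

Every profile satisfies

$$p_{l-1}(a)+p_l(a)\le1\qquad a\in\mathbb Z_3. \tag{6}$$

**Lemma 3.** *Any finite sequence of distributions on $\mathbb Z_3$ satisfying (6) is the sequence of marginals of a random sequence with distinct consecutive letters.*

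**Proof.** We transport $p_{l-1}$ to $p_l$ without sending any letter to itself. Hall's condition for one letter is (6). For two or more letters it is automatic, since together they can reach all three letters. Chaining these couplings gives a Markov chain with the required marginals. □

### 3.2. Patches

We now show how two distant vertices can be used to join the path and the cycle.

**Definition 3.** Let $2\le i<j\le m-1$. A *patch* on $[i,j]$ consists of two edges of slice $i-1$, two edges of slice $j$, and a spanning forest of layers $i,\dots,j$ with two components. The first component meets both chosen edges of slice $i-1$, and the second meets both chosen edges of slice $j$. The unused positions of these two slices are its left and right *end letters*.

Take sequences $g_0,\dots,g_{i-1}$ and $g_j,\dots,g_m$ with distinct consecutive letters, such that $g_0=g_m=0$ and $g_{i-1},g_j$ are the end letters. Complete the patch by applying the rule for $F(g)$ outside it.

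Every such *completion* is a spanning tree. Indeed, its pieces are joined in a chain, in this order: the forward strand from $s$, the first component, the backward strand through the return edge, the second component, and the forward strand to $t$. In particular, all edges outside the forest are oriented as in $\xi(g)$.

**Lemma 4.** *Let $u$ and $u'$ lie in layers $i$ and $j$, where $2\le i<j\le m-1$ and $j-i$ is even. Assume that both are centers or both are outer vertices. There is a random patch on $[i,j]$ with the following properties.*

*(i) Every vertex of these layers has expected degree two, and only $u$ and $u'$ can have degree three.*

*(ii) For $i-1\le l\le j$, the numbers $q_l(a)=\Pr(e_{l,a}\text{ is unused})$ form a distribution, and $q_l(a)\le1/2$.*

*(iii) If $u$ and $u'$ are centers, each $q_l$ is uniform, and every arc of these slices has probability $1/3$ in a completion.*

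**Proof.** A *zigzag* is a path

$$v_{l,a}\;v_{l+1,a}\;c_{l+1}\;v_{l+1,a+2}\;v_{l,a+2}\;c_l\;v_{l,a+1}\;v_{l+1,a+1}.$$

It covers two layers and advances the position by one. Successive zigzags are joined by single slice edges. We first construct a patch $A$ in which $u$ has degree three, $u'$ has degree one, and all other vertices of the layers have degree two.

Suppose that $u=c_i$ and $u'=c_j$. Take left end letter $0$, all spokes of layer $i$, and $e_{i,0}$. Cover layers $i+1,\dots,j-2$, if any, by zigzags. This reaches some vertex $v_{j-1,b}$, from which we continue along $v_{j-1,b}\,v_{j,b}\,c_j$. The second component is the path

$$v_{j,b+1}\;v_{j-1,b+1}\;c_{j-1}\;v_{j-1,b+2}\;v_{j,b+2},$$

and the right end letter is $b$.

Suppose next that $u=v_{i,a}$ and $u'=v_{j,b}$. Put $a'=b-(j-i-2)/2$, and choose a left end letter $f\ne a$ with $a'\in\{a,f\}$. Take the spokes of layer $i$ at positions $a$ and $f$, all edges of slice $i$, and the spokes of layer $i+1$ at positions other than $a'$. These seven edges connect the eight vertices of the two layers. Continue along $e_{i+1,a'}$ and through zigzags on layers $i+2,\dots,j-1$, if any. This path arrives at $u'$ and stops there. The second component is $v_{j,b+1}\,c_j\,v_{j,b+2}$, and the right end letter is $b$.

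The same construction from right to left gives a patch $B$ in which $u'$ has degree three and $u$ has degree one. Choose $A$ or $B$ with equal probability. For centers, also add one uniformly random element of $\mathbb Z_3$ to all positions. This proves (i).

In slices $i,\dots,j-1$, the patch $A$ uses alternately one and three edges. The number of these slices is even, so $B$ uses three edges where $A$ uses one, and conversely. This proves (ii) for these slices. For outer vertices, the left end letters of $A$ and $B$ are $f$ and $a$, which differ, and the right end letters differ in the same way. For centers, the rotation makes every $q_l$ uniform. Hence (ii) holds.

In any completion, the first component is entered at position $g_{i-1}+(-1)^{i-1}$ of slice $i-1$, and the second at position $g_j-(-1)^j$ of slice $j$. The orientation thus depends only on the patch and commutes with rotation. For centers, the three forward arcs of a slice are therefore equally likely, and so are the three backward arcs. Slice $i-1$ has one arc in each direction. All vertices of the layers have in-degree one and expected out-degree one, so forward and backward arcs balance in expectation in each following slice. Each slice has two arcs in expectation, which proves (iii). □

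Call slice $l$ *balanced* for a profile $p$ if $\max_a p_l(a)\le11/24$. Slices $0$ and $m$ are never balanced. The next result is the main step. It uses twelve patches, each with probability $1/12$, and compensates for the distortion caused by a patch in the outcomes where that patch is not used.

**Proposition 2.** *Let $p$ be a profile with $\beta$ unbalanced slices, and let $W\subseteq V$. If $W$ meets more than $9\beta+66$ layers, then $\xi(p)$ satisfies every undirected cut containing no $y_v$ with $v\in W$. If $W$ contains more than $9\beta+66$ centers, the same holds for directed cuts.*

**Proof.** Mark one vertex of $W$ in each layer that meets $W$. For the second statement, mark only the centers in $W$.

Discard layer $l$ if one of the slices $l-2,\dots,l+1$ is unbalanced. At most $4\beta$ layers are discarded, including the first and the last, and the others form at most $\beta$ intervals. In each interval, divide the marked layers into successive groups of six, leaving at most five over. More than 66 marked layers are grouped, so there are at least twelve groups.

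Among the first five marked vertices of a group, two have the same type (center or outer) and lie in layers of the same parity. Apply Lemma 4 to such a pair in each of twelve groups. We obtain random patches on $[i_h,j_h]$, $h=1,\dots,12$. The slice sets $I_h=\{i_h-1,\dots,j_h\}$ are disjoint, because the sixth layer of each group is unused. All slices in or next to an $I_h$ are balanced.

With $q_l$ as in Lemma 4, define

$$p^h_l=\begin{cases}q_l& l\in I_h,\\ (12p_l-q_l)/11& l\in I_{h'}\text{ for some }h'\ne h,\\ p_l&\text{otherwise.}\end{cases}$$

The average of $p^1,\dots,p^{12}$ is $p$. A balanced slice has $1/12\le p_l(a)\le11/24$. Hence every $p^h_l$ is a distribution, with entries at most $1/2$ whenever $l$ is in or next to one of the sets $I_{h'}$. Consecutive distributions of $p^h$ are therefore either both unchanged or both bounded by $1/2$. Thus $p^h$ satisfies (6).

Choose $h$ uniformly and draw patch $h$. Complete it by the random sequences that Lemma 3 gives for $p^h_0,\dots,p^h_{i_h-1}$ and $p^h_{j_h},\dots,p^h_m$, conditioned on the end letters. The result is a spanning tree with no branch vertex outside $W$.

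Given $h$, its expected $x$-values on the slices are those of (5) for $p^h$. If the marked vertices are centers, the same holds for $z$ by Lemma 4(iii). Averaging over $h$ gives (5) for $p$. Every outer vertex has in-degree one and expected degree two, so the values on the spokes also agree with $\xi(p)$. Lemma 1 completes the proof. □

**Lemma 5.** *The uniform distribution on a set of $2^{m-\tau}$ words has at most $57+89\tau$ unbalanced slices.*

**Proof.** Let $H$ denote entropy in bits, and put $D_l=1-H(g_l\mid g_{l-1})$. The chain rule gives $\sum_{l=1}^mD_l\le m-H(g)=\tau$.

The number $D_l$ is the relative entropy of the law of $(g_{l-1},g_l)$ with respect to the law in which $g_l$ is redrawn uniformly from the two letters other than $g_{l-1}$. Pinsker's inequality [7] bounds the total variation distance of these laws by $\sqrt{D_l\ln2/2}$. Hence

$$\Bigl|p_l(a)-\tfrac12\bigl(1-p_{l-1}(a)\bigr)\Bigr|\le\sqrt{D_l\ln2/2}.$$

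For $d_l=\max_a|p_l(a)-1/3|$, this gives $d_l\le d_{l-1}/2+\sqrt{D_l\ln2/2}$, and so $d_l^2\le d_{l-1}^2/2+D_l\ln2$. Summing and using $d_0=2/3$, we obtain

$$\sum_{l=0}^m d_l^2\le\frac89+2\tau\ln2.$$

Each unbalanced slice has $d_l>1/8$, and the bound follows. □

## 4. Size of the branch-and-cut tree

Like the hiding sets of [14], the points $\xi(g)$ are infeasible integer points that a single convex set cannot contain in large numbers without meeting the relaxation. We use the means of large sets of them rather than segments between pairs.

**Theorem 1.** *Let $m\ge3$ be odd, $n=4m+2$ and $0\le k\le n$. For $G_m$ with root $s$, every certificate for $R(k,\lfloor k/4\rfloor)$ has size at least $2^{(n-k)/3204-3}$.*

**Proof.** Let the certificate have size $N$. Some member contains $2^{m-\tau}$ of the points $\xi(g)$, where $\tau\le2+\log_2N$. By convexity it contains their mean $\xi(p)$. This point has $y(V)=0=\mathrm{opt}(G_m)-1$, so it violates a cut defining $R(k,\lfloor k/4\rfloor)$.

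Let $W$ be the set of vertices whose branch variables are absent from that cut. If the cut is undirected, $W$ meets at least $(n-k-2)/4$ layers. Otherwise, $W$ contains at least $m-k/4=(n-k-2)/4$ centers. Proposition 2 and Lemma 5 give

$$(n-k-2)/4\le9(57+89\tau)+66.$$

Thus $n-k\le2318+3204\tau$, and $\log_2N\ge\tau-2\ge(n-k)/3204-3$. □

Proposition 1(ii) shows that the exponent has the right order.

**Corollary 1.** *Let $n\ge14$, $n\equiv6\pmod8$ and $1\le k\le n$. Over rooted connected $n$-vertex graphs of maximum degree three, the worst-case size of a smallest certificate lies between $2^{(n-k)/3204-3}$ and $8^{n-k}$, both for $R(k,0)$ and for $R(k,\lfloor k/4\rfloor)$.*

For the particular inequalities of [19], an argument in the spirit of [6,14] gives a much better constant.

**Proposition 3.** *Let $R$ be the linear relaxation of the hybrid formulation with all valid inequalities and variable fixings of [19]. For $G_m$ with root $s$, every certificate for $R$ has size at least $(2^m-2)/(6m^2)$. For $n=998$, this exceeds $2^{230}$.*

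**Proof.** No $y_v$ can be fixed to one, by the last step in the proof of Lemma 2. At $y=0$, all constraints of [19] other than subtour elimination follow from three facts:

- $F(g)$ has $n-1$ edges, and all its degrees are one or two.
- Every vertex other than $s$ has in-degree one.
- $F(g)$ meets every edge cut that has at most two edges or is contained in some $\delta(v)$.

The last fact holds because the only edge cut missed by $F(g)$ is the one around $C(g)$, which contains a spoke of every layer.

Let $\mathcal A\neq\emptyset$ be the set of words whose points lie in a given member of the certificate. The mean of these points must violate (1) for some $S$. Then some $g\in\mathcal A$ violates it, so $S$ is the vertex set of $C(g)$. For any word $g'$, all vertices of $S$ have degree two in $F(g')$, so the number of its edges leaving $S$ is $2(|S|-x(E(S)))$. This number is even, and its average over $\mathcal A$ is less than two.

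The graph $F(g')$ has a spoke leaving $S$ in every layer $i$ with $\{g'_{i-1},g'_i\}\ne\{g_{i-1},g_i\}$. Every $g'\ne g$ has such a layer. The bound on the average therefore forces every $g'\in\mathcal A\setminus\{g\}$ to have exactly two leaving edges, and hence at most two such layers. Given two layers containing these, $g'$ is determined by one binary choice in each. Thus $|\mathcal A|\le4\binom m2<2m^2$. Dividing the number of words by $2m^2$ gives the result. □

## 5. Duality gap at the root node

The graphs $G_m$ have optimal value one. We now show that the gap can be proportional to $n-k$, even with all directed cuts of order $k$, while the LP bound is an arbitrarily small fraction of the optimum.

**Theorem 2.** *Let $\rho\ge2$ be a power of two, $k\ge0$ and $n-k\ge2^{16}\rho^6$. There is a rooted connected graph $G$ with $n$ vertices and at most $6n$ edges such that*

$$\mathrm{opt}(G)\ge\frac{n-k}{2^{18}\rho^5}\qquad\text{and}\qquad\min_{R(k,k)}y(V)\le\frac4\rho\,\mathrm{opt}(G).$$

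The graph has a part that must receive extra paths, and a device that supplies them efficiently only when it is switched on almost entirely. The relaxation switches the device on with a small probability. Any sufficiently large vertex set can then absorb the resulting surplus or shortage of paths.

### 5.1. Construction

Put $\eta=1/\rho^2$, $M=128\rho^4N$ and $w=64M$, where $N$ is the largest power of two for which $5w\le n-k$. Then $N\ge\rho^2$ and $10w>n-k$.

We need two auxiliary objects. The first is a list of $M$ ordered pairs from $\{1,\dots,N\}$ such that

$$\text{every set of at most }N/(2\rho)\text{ elements contains at most }\eta M/2\text{ of the pairs.} \tag{7}$$

Choose the pairs independently and uniformly. A fixed set of this size contains each pair with probability at most $\eta/4$. By Hoeffding's inequality, it violates (7) with probability at most $\exp(-2M(\eta/4)^2)=e^{-16N}<2^{-N}$. Hence a suitable list exists.

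The second is a 4-regular bipartite graph $Y$ with $w$ vertices on each side and second eigenvalue at most $2\sqrt3$. Such a graph exists for every power of two $w\ge4$, by repeated 2-lifts of $K_{4,4}$ [16, proof of Theorem 5.5]. By the standard eigenvalue bound, at least $(2-\sqrt3)|S|\ge|S|/4$ edges leave any set $S$ of at most $w$ vertices.

**Lemma 6.** *Prescribe numbers in $[0,2]$ at the vertices of $Y$, with the same total on both sides. There is a function $\varphi:E(Y)\to[-8,8]$ whose sum at every vertex is the prescribed number.*

**Proof.** Regard the numbers as supplies on one side and demands on the other, and give each edge capacity 8 in both directions. The net supply of a set $S$ is at most $2\min(|S|,2w-|S|)$, which is at most the capacity leaving $S$. The max-flow min-cut theorem applies. □

The graph $G$ is built as follows.

1. The root $r$ is adjacent to $N$ *control vertices* $1,\dots,N$, each with its own pendant neighbor.
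2. Each pair $e=(u,v)$ of the list has a *gadget*. This is a path $a_eb_ec_ed_ed'_e$, attached by the edges $ra_e$, $uc_e$ and $vd_e$.
3. There are *levels* $L_1,\dots,L_\ell$ of $w$ vertices each. Consecutive levels are joined by a copy of $Y$, and $L_i$ is joined to $L_{i+2}$ by a perfect matching of *skip edges*.
4. The root is adjacent to all of $L_1$. Level $L_2$ is split into $M$ sets of 64 vertices, each joined to its own $a_e$.
5. Level $L_{\ell-1}$ is split into $\eta M$ sets of $64\rho^2$ vertices, each joined by skip edges to its own *collector*. Every collector and every vertex of $L_\ell$ has its own pendant neighbor.

Take $\ell$ as large as possible without exceeding $n$ vertices, and reach $n$ by attaching fewer than $w$ pendant vertices to $r$. Since $1+2N+5M+2\eta M\le w$, fewer than $4w$ vertices lie outside $L_1\cup\dots\cup L_{\ell-1}$. In particular, $\ell\ge3$. There are at most $5n+w\le 6n$ edges.

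### 5.2. Optimal value and LP bound

**Proposition 4.** $\mathrm{opt}(G)>N/(2\rho)$.

**Proof.** Suppose that a spanning tree, oriented from $r$, has a set $B$ of at most $N/(2\rho)$ branch vertices. Let $Z$ consist of the levels, the collectors and their pendant neighbors. Every vertex of $Z$ needs a parent. In $Z$, the $w+\eta M$ pendant vertices have no child, vertices of $B$ have at most $64\rho^2$ children, and the others have at most one. Hence at least $w+\eta M-64\rho^2|B|$ arcs enter $Z$.

At most $w$ of these arcs come from $r$, and at most $64|B|$ come from gadgets meeting $B$. Consider a gadget $e=(u,v)$ disjoint from $B$ that sends an arc into $Z$. The head of this arc is the only child of $a_e$. The parent of $b_e$ is therefore $c_e$, and $c_e$ has no other child. It follows that the parent of $d_e$ is $v$. The only child of $d_e$ is $d'_e$, so the parent of $c_e$ is $u$. Both $u$ and $v$ also have a parent and a pendant child, so they belong to $B$. By (7), there are at most $\eta M/2$ such gadgets.

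Comparing the two counts gives

$$64\rho^2N=\eta M/2\le(64\rho^2+64)|B|\le64\rho N,$$

a contradiction. □

**Proposition 5.** *The set $R(k,k)$ contains a point with $y(V)\le1+\eta N$.*

**Proof.** For each set $W$ of at least $n-k$ vertices we construct a random tree, and then verify Lemma 1 for one common point.

Since $|W|\ge5w$, there is a set $W'\subseteq W\cap(L_1\cup\dots\cup L_{\ell-1})$ of size $w$. Let $\mu_i$ be the fraction of $W'$ lying in levels of index greater than $i$, so that $\mu_0=1$ and $\mu_{\ell-1}=0$. For $1\le i<\ell$, Lemma 6 gives a function $\varphi_i$ on the edges between $L_i$ and $L_{i+1}$ with sum $\mu_i+\mathbf 1_{W'}(v)$ at each $v\in L_i$, and sum $\mu_{i-1}$ at each vertex of $L_{i+1}$.

Let $\sigma=1$ with probability $\eta$, and $\sigma=0$ otherwise. Put $\theta=\eta/64$ and $\nu=(\sigma-\eta)/64$. Give weight

- $\theta+\nu=\sigma/64$ to each arc from an $a_e$ to $L_2$;
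- $\theta+\nu\mu_i$ to each skip arc from $L_i$ to $L_{i+2}$ or to a collector;
- $(1-\theta)/4-\nu\varphi_i(f)$ to each arc $f$ from $L_i$ to $L_{i+1}$.

These weights are nonnegative, since $\nu\ge-\theta$ and $|\nu\varphi_i|\le1/8$. The weight entering each collector and each vertex of $L_2,\dots,L_\ell$ is one. The weight leaving $a_e$ is $\sigma$, and the weight leaving $v\in L_1\cup\dots\cup L_{\ell-1}$ is $1-\nu\mathbf 1_{W'}(v)$.

The weights thus form a fractional assignment of children to parents, with capacity $\sigma$ at $a_e$, two on $W'$, and one elsewhere. Bipartite assignment polytopes with integer capacities are integral. Given $\sigma$, we can therefore draw an integer assignment whose mean is this weight vector.

Add all arcs leaving $r$ and all arcs entering pendant vertices. In each gadget $e=(u,v)$, add $a_e\to b_e\to c_e\to d_e$ if $\sigma=0$. If $\sigma=1$, add $u\to c_e\to b_e$ and $v\to d_e$ instead. Every vertex other than $r$ now has one parent, and following parents leads to $r$. We have obtained a spanning tree. Its branch vertices outside $W'$ are $r$ and, if $\sigma=1$, the control vertices that occur in the list.

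Since $\mathbb E\nu=0$, the means $\bar x$ and $\bar z$ of this tree do not depend on $W$. Let $\bar y$ equal one at $r$, $\eta$ at the control vertices that occur in the list, and zero elsewhere. Then $\mathbb E y_v=\bar y_v$ for all $v\notin W$. By Lemma 1, $(\bar x,\bar y,\bar z)\in R(k,k)$. □

**Proof of Theorem 2.** We have $10\cdot2^{13}\rho^4N=10w>n-k$, so Proposition 4 gives the bound on $\mathrm{opt}(G)$. By Proposition 5, the LP value is at most $1+\eta N\le2N/\rho^2\le(4/\rho)\,\mathrm{opt}(G)$. □

Taking $\rho=8$ and using Proposition 1(i) determines the order of the gap.

**Corollary 2.** *Let $k\ge1$ and $n-k\ge2^{34}$. Over rooted connected $n$-vertex graphs, the largest difference between $\mathrm{opt}(G)$ and the LP value lies between $2^{-34}(n-k)$ and $(n-k)/2$, both for $R(k,0)$ and for $R(k,k)$.*

## 6. Conclusions

We have bounded how far the approach of Silvestri et al. can be improved by globally valid inequalities with at most $k$ branch variables. In the worst case, its performance is governed by the number $n-k$ of branch variables that each inequality omits. Under the hypotheses of Corollaries 1 and 2, the gap has order $n-k$, and so does the logarithm of the search tree size on graphs of maximum degree three. On the graphs $G_m$, a polynomial-size search using undirected cuts requires inequalities that contain all but $O(\log n)$ of the branch variables.

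The constants in the two corollaries are far apart and have not been optimized. Theorem 1 does not cover directed cuts of order above $n/4$, or cuts other than split cuts that are valid only at a node. These cases remain open.
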